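# Dithering: Generic Global Well-Posedness of the Sublinear Schrödinger Benchmark of PODNO

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the Schrödinger solution operator used to benchmark Proper Orthogonal Decomposition Neural Operators (PODNO) is well defined. On two thirds of the benchmark's parameter range, the nonlinearity is $\lambda|u|^{-\alpha}u$ with real $\lambda$ and $0<\alpha<1$, which is only Hölder continuous at $u=0$. We prove that, on the torus of any dimension, the equation is globally well posed for a dense $G_\delta$ set of data in $L^2$, and likewise in $C(\mathbb T^d)$. Uniqueness holds among all $L^2$ solutions, and one set of data serves all $\alpha$, all $\lambda$ and all Lipschitz potentials. For the continuous data in this set, the fully discrete Lie–Trotter solver converges with no condition linking the time step to the mesh. Moreover, one arbitrarily small perturbation moves any $\sigma$-compact family of inputs into the set. The mechanism is that a weak plane wave of high frequency averages the nonlinearity into a Lipschitz one.

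## 1. Introduction

Universal approximation theorems for neural operators [13, 14] assume that the target is a continuous map between function spaces. The same is true of the theorem proved by Cheng, Wang, Wang and Azaiez for PODNO [8, Theorem 3.1]. One of their main benchmarks is the map $\mathcal G:(u_0,\epsilon)\mapsto u(\cdot,0.5)$ for the nonlinear Schrödinger (NLS) equation

$$i\partial_tu+\Delta u+Vu=\frac2\epsilon\,(|u|^\epsilon-1)u,\qquad \epsilon\in(-1,0)\cup(0,\tfrac12),\tag{1.1}$$

on a periodic square, with labels computed by Lie–Trotter splitting. For $\epsilon<0$ the nonlinearity is not Lipschitz at $u=0$. Zeros cannot simply be excluded, since in two dimensions a vortex survives every small uniform perturbation. It is therefore natural to ask whether $\mathcal G$ exists and is continuous on typical inputs, and whether the solver computes it.

The available theory does not answer this question. For positive powers, the dependence of the flow on the power is studied in [4], and splitting methods are analyzed in [1]. The limit $\epsilon\to0$ is the logarithmic equation, whose uniqueness theory [7, 11] and splitting analysis [19] rest on an inequality of Cazenave and Haraux that fails for $\epsilon<0$. For the sublinear term $\lambda|u|^{-\alpha}u$, Carles and Gallo [6] prove uniqueness when $\lambda$ is a pure damping coefficient. Bégout and Díaz [2] reach the sector $\operatorname{Im}\lambda>0$, $2\sqrt{1-\alpha}\operatorname{Im}\lambda\ge\alpha|\operatorname{Re}\lambda|$, where the nonlinearity is monotone. That sector contains no real $\lambda$. To our knowledge, the literature has no global well-posedness theorem for the conservative equation that allows solutions with zeros.

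We give a positive answer for generic data. The idea is to add a small plane wave $be^{iK\cdot x}$ to the datum. As $K\to\infty$ in a suitable direction, the rest of the solution feels only the mean of the nonlinearity over circles of radius $|b|$. This mean is Lipschitz because $|\sin\theta|^{-\alpha}$ is integrable for $\alpha<1$, which is exactly the range $\epsilon>-1$ of (1.1). The main difficulty is that a competing solution could concentrate near the zeros of the reference solution. We exclude this by a weighted estimate for free waves that loses no regularity and also holds on space-time grids. By comparison, the sharp $L^4$ Strichartz estimate on $\mathbb T^2$ loses a power of a logarithm [12].

Several of the ideas have precedents. Smoothing a nonlinearity by a fast signal is called *dithering* in control theory [18], and is related to regularization by irregular perturbations [10]. There the signal is an external input, whereas here it is part of the datum and evolves with the solution. Our two-scale ansatz is that of weakly nonlinear geometric optics [5], and counting resonant lattice points is the classical route to periodic dispersive estimates [3]. Generic uniqueness by Baire category goes back to Orlicz [17], and P.-L. Lions applied it to $L^2$ data for the two-dimensional Euler equations [16, Chapter 4]. In that argument smooth data supply a dense set of stable solutions. Here such a set has to be constructed.

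The paper proceeds as follows. Section 2 describes the equation and the solver. Section 3 explains the averaging mechanism, states the main theorems and draws their consequence for operator learning. Section 4 concludes and records the limitations. All proofs are in Appendix A.

## 2. The Benchmark Operator

In this section, we fix the notion of solution in Subsection 2.1 and recall the solver in Subsection 2.2.

### 2.1. Problem setting

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with $d\ge1$. All integrals over tori use the normalized measure, and $\|\cdot\|$ is the $L^2$ norm. We consider

$$i\partial_tu+\Delta u+F_p(u)=0,\qquad F_p(z)=V(x)z+\lambda|z|^{-\alpha}z,\quad F_p(0)=0.\tag{2.1}$$

The parameter $p=(\alpha,\lambda,V)$ ranges over the set $\mathcal P$ of triples with $\alpha\in(0,1)$, $\lambda\in\mathbb R$, and $V$ real and Lipschitz. Potentials are compared in the supremum norm.

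After rescaling space by $\pi$ and time by $\pi^2$, equation (1.1) with $\epsilon<0$ is the case

$$p(\epsilon)=\Big(-\epsilon,\ -\frac{2}{\pi^2\epsilon},\ \frac{V+2/\epsilon}{\pi^2}\Big).$$

The potential $120\cos(60x)\cos(60y)$ of [8] is even in each variable, so its periodic extension is Lipschitz.

With $S(t)=e^{it\Delta}$, a *solution* on $[0,T]$ is a function $u\in C([0,T];L^2)$ such that

$$u(t)=S(t)u(0)+i\int_0^tS(t-s)F_p(u(s))\,ds.$$

Since $|F_p(z)|\le C(1+|z|)$, every distributional solution in $L^\infty(0,T;L^2)$ is of this kind. Since $F_p(z)\bar z$ is real, every solution conserves $\|u(t)\|$.

### 2.2. The ground truth solver

Consider the uniform grid with $M^d$ points. We identify a grid function with its trigonometric interpolant, whose frequencies lie in $\mathbb Z^d\cap[-M/2,M/2)^d$. This defines $S(t)$ on grid functions, and the normalized $\ell^2$ norm equals the $L^2$ norm of the interpolant.

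The FFT-based Lie–Trotter scheme [8, Appendix C] with time step $\tau$ is

$$u^0=u_0|_{\rm grid},\qquad u^{q+1}=S(\tau)\Big[e^{i\tau(V+\lambda|u^q|^{-\alpha})}u^q\Big].\tag{2.2}$$

The bracket is evaluated at the grid points, and it is zero where $u^q=0$.

## 3. Dithering and Generic Well-Posedness

In this section, Subsection 3.1 describes the mechanism, Subsection 3.2 states the theorems, and Subsection 3.3 returns to operator learning.

### 3.1. The averaged equation

We use the frequencies and phases

$$K_j=(j,j^2,\dots,j^d),\qquad \theta_j(t,x)=K_j\cdot x-|K_j|^2t.$$

All that we need from this choice is that

$$\big|\gamma|K_j|^2+\zeta\cdot K_j\big|\to\infty\quad\text{as }j\to\infty,\qquad\text{for every nonzero }(\gamma,\zeta)\in\mathbb Z\times\mathbb Z^d.\tag{3.1}$$

For the datum $f+be^{iK_j\cdot x}$ with $b\neq0$, we shall show that every solution is close to $a(t,x)+b(t)e^{i\theta_j}$ when $j$ is large. Here $|b(t)|=|b|$, and $a$ solves

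$$i\partial_ta+\Delta a+F^{\rm av}(a)=0,\qquad a(0)=f,\qquad F^{\rm av}(z)=\int_{\mathbb T}F_p(z+|b|e^{i\theta})\,d\theta.\tag{3.2}$$

The function $F^{\rm av}$ is globally Lipschitz, so (3.2) is globally well posed in $L^2$. One wave therefore confines all solutions to a thin tube. A sequence of ever weaker and faster waves shrinks the tube to a single trajectory.

### 3.2. Generic well-posedness and convergence of the solver

**Theorem 3.1 (Generic global well-posedness).** *Let $d\ge1$. There is a set $\mathcal A\subset L^2(\mathbb T^d)$ such that $\mathcal A\cap X$ is a dense $G_\delta$ subset of $X$, both for $X=L^2(\mathbb T^d)$ and for $X=C(\mathbb T^d)$. For every $u_0\in\mathcal A$, $p\in\mathcal P$ and $T>0$, the following hold.*

1. *Equation (2.1) has exactly one solution $u$ on $[0,T]$ with $u(0)=u_0$.*
2. *If $u_n$ are any solutions on $[0,T]$ with parameters $p_n\to p$ and data $u_n(0)\to u_0$ in $L^2$, then $u_n\to u$ in $C([0,T];L^2)$.*
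3. *If $u_0$ is continuous, or merely Riemann integrable, then the scheme (2.2) satisfies*
$$\max_{0\le q\tau\le T}\|u^q-u(q\tau)\|\to0\qquad\text{as }\tau\to0\text{ and }M\to\infty\text{ independently}.$$

A dense $G_\delta$ set can be null for a given input distribution. The next theorem shows that a small perturbation, chosen once for all inputs, removes this problem.

**Theorem 3.2 (One perturbation for all inputs).** *Let $\mathcal S\subset L^2(\mathbb T^d)$ be a countable union of compact sets, and let $\delta>0$. There are distinct frequencies $k_n\in\mathbb Z^d$ and amplitudes $h_n>0$, with $\sum_{n\ge1}nh_n\le\delta$, such that*

$$f+\sum_{n\ge1}\zeta_nh_ne^{ik_n\cdot x}\in\mathcal A$$

*for every $f\in\mathcal S$ and every complex sequence with $1/n\le|\zeta_n|\le n$ for all large $n$.*

Both theorems are proved in Appendix A.4.

**Remark 3.1.** Take $\mathcal S=\bigcup_{s>0}H^s$ and $\zeta_n=1$. We obtain a single continuous function $z$ with $\|z\|_\infty\le\delta$ such that $f+z\in\mathcal A$ for every $f$ of positive Sobolev regularity. This covers all the Gaussian wave packets of [8].

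**Remark 3.2.** Every Borel probability measure on $L^2$ is carried by a countable union of compact sets. Also, independent standard complex Gaussian variables $\zeta_n$ satisfy the condition of Theorem 3.2 almost surely, by the Borel–Cantelli lemma. Hence any input distribution becomes almost surely globally well posed after adding an arbitrarily small stationary Gaussian field with continuous samples.

### 3.3. Universal approximation of the benchmark operator

Theorem 3.1 defines $\mathcal G$ on $\mathcal A\times(-1,0)$. Fix any orthonormal basis of $L^2(\mathbb T^2)$, for instance a completed POD basis. Let $\varPi_N$ return the first $N$ coefficients of a function, and let $\varPi_N^{-1}$ form the corresponding sum.

**Corollary 3.1.** *Let $\mathcal K\subset\mathcal A\times(-1,0)$ be compact in $L^2\times\mathbb R$, and let $\delta>0$. For any continuous non-polynomial activation, there are $N$ and an ordinary neural network $\mathcal M:\mathbb C^N\times\mathbb R\to\mathbb C^N$, acting on real and imaginary parts, such that*

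$$\sup_{(u_0,\epsilon)\in\mathcal K}\big\|\mathcal G(u_0,\epsilon)-\varPi_N^{-1}\mathcal M(\varPi_Nu_0,\epsilon)\big\|<\delta.$$

Such compositions of transform, network and inverse transform are the maps built in the universality proof of [8]. By Remark 3.1, the corollary applies to the whole family of wave packets translated by $z$, with $\epsilon$ in any compact subset of $(-1,0)$.

## 4. Conclusion

In this paper, we showed that the conservative sublinear NLS equation is globally well posed for generic data, in every dimension and for either sign of the coupling. On the continuous data of this class, the solver of [8] converges to the unique solution. After one arbitrarily small translation of its inputs, the sublinear part of the PODNO benchmark is a continuous operator that neural operators can approximate.

The results are qualitative: they give no convergence rate and say nothing about a fixed grid. The proof needs errors smaller than $\exp(-CT|b|^{-\alpha})$, so the added wave has very high frequency and is not small in any $H^s$ with $s>0$. We do not prove genericity in those spaces. Nor do we decide whether the unperturbed wave packets of [8] belong to $\mathcal A$. Generic well-posedness in the energy space is the natural next question.

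## References

[1] W. Bao and C. Wang, *Error estimates of the time-splitting methods for the nonlinear Schrödinger equation with semi-smooth nonlinearity*, Math. Comp., 93 (2024).

[2] P. Bégout and J. I. Díaz, *Finite time extinction for a critically damped Schrödinger equation with a sublinear nonlinearity*, arXiv:2210.04493.

[3] J. Bourgain, *Fourier transform restriction phenomena for certain lattice subsets and applications to nonlinear evolution equations, I*, Geom. Funct. Anal., 3 (1993).

[4] R. Carles, Q. Chauleur and G. Ferriere, *On the dependence of the nonlinear Schrödinger flow upon the power of the nonlinearity*, arXiv:2509.26414.

[5] R. Carles, E. Dumas and C. Sparber, *Multiphase weakly nonlinear geometric optics for Schrödinger equations*, SIAM J. Math. Anal., 42 (2010).

[6] R. Carles and C. Gallo, *Finite time extinction by nonlinear damping for the Schrödinger equation*, Comm. Partial Differential Equations, 36 (2011).

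[7] T. Cazenave and A. Haraux, *Équations d'évolution avec non linéarité logarithmique*, Ann. Fac. Sci. Toulouse Math., 2 (1980).

[8] Z. Cheng, Z. Wang, L.-L. Wang and M. Azaiez, *PODNO: Proper Orthogonal Decomposition Neural Operators*, arXiv:2504.18513.

[9] J. Dugundji, *An extension of Tietze's theorem*, Pacific J. Math., 1 (1951).

[10] L. Galeati and M. Gubinelli, *Noiseless regularisation by noise*, Rev. Mat. Iberoam., 38 (2022).

[11] M. Hayashi, *Uniqueness of solutions for the logarithmic Schrödinger equation*, arXiv:2503.20531.

[12] S. Herr and B. Kwak, *Strichartz estimates and global well-posedness of the cubic NLS on $\mathbb T^2$*, arXiv:2309.14275.

[13] N. Kovachki, S. Lanthaler and S. Mishra, *On universal approximation and error bounds for Fourier neural operators*, arXiv:2107.07562.

[14] S. Lanthaler, Z. Li and A. M. Stuart, *Nonlocality and nonlinearity implies universality in operator learning*, arXiv:2304.13221.

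[15] M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, *Multilayer feedforward networks with a nonpolynomial activation function can approximate any function*, Neural Networks, 6 (1993).

[16] P.-L. Lions, *Mathematical Topics in Fluid Mechanics, Vol. 1*, Oxford University Press, 1996.

[17] W. Orlicz, *Zur Theorie der Differentialgleichung $y'=f(x,y)$*, Bull. Acad. Polon. Sci., Sér. A (1932).

[18] G. Zames and N. A. Shneydor, *Dither in nonlinear systems*, IEEE Trans. Automat. Control, 21 (1976).

[19] X. Zhang and L.-L. Wang, *Low regularity estimates of the Lie–Trotter time-splitting Fourier spectral method for the logarithmic Schrödinger equation*, 2025.

## Appendix A. Proofs of the Main Results

In this appendix, we first introduce a notation that treats the equation and the scheme together. We then prove two preparatory lemmas and deduce the theorems.

### A.1. Preliminaries

A *resolution* is either a pair $(\tau,M)$ as in Subsection 2.2 or the pair $(0,\infty)$, which stands for the continuous problem. The phrase "at all sufficiently fine resolutions" means for all small $\tau$ and $1/M$, and includes $(0,\infty)$.

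| Symbol | Continuous problem | Discrete problem |
|---|---|---|
| times | $\mathbb R$ | $\tau\mathbb Z$ |
| $dt$ | Lebesgue measure | $\tau$ times counting measure |
| $dx$, $\Vert\cdot\Vert$ | normalized measure and norm on $\mathbb T^d$ | normalized measure and norm on the grid |
| $k\equiv k'$ | $k=k'$ | $k-k'\in M\mathbb Z^d$ |
| $Z_\tau$ | $\{0\}$ | $(2\pi/\tau)\mathbb Z$ |

**Definition A.1.** At a given resolution, $u$ has *defect at most $\eta$* for $p$ on $[0,T]$ if, at all times $t\in[0,T]$,

$$u(t)=S(t)u(0)+i\int_{[0,t)}S(t-s)\big(F_p(u(s))+e(s)\big)\,ds,\qquad \sup_s\|e(s)\|\le\eta.$$

In the discrete case, this says that $u(t+\tau)=S(\tau)\big[u(t)+i\tau(F_p(u(t))+e(t))\big]$.

By Gronwall's inequality, $\sup_t\|u(t)\|$ is bounded in terms of $\|u(0)\|$, $\eta$, $T$ and $p$. The bound is independent of the resolution and locally uniform in $p$. We also have

$$\sup_{x,z}\frac{|F_{p'}(z)-F_p(z)|}{1+|z|}\to0\qquad\text{as }p'\to p.\tag{A.1}$$

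A small change of parameter therefore amounts to a small additional defect.

**Definition A.2.** A pair $(u_0,p)$ is *$(T,\delta)$-stable* if there are $\eta,\eta'>0$ and a continuous function $U$ on $[0,T]\times\mathbb T^d$ with the following properties.

- $U$ is a trigonometric polynomial in $x$ of bounded degree, and $\|U(0)-u_0\|_{L^2}<\eta$.
- Let $\tau,1/M\le\eta'$ and $T'\le T$. If $u$ has defect at most $\eta'$ for $p$ on $[0,T']$ and $\|u(0)-U(0)\|<\eta$, then $\sup_{t\le T'}\|u(t)-U(t)\|\le\delta$.

**Proposition A.1.** *For $r\ge0$, let $\Lambda_r(z)=\|V\|_\infty+5|\lambda|\max(|z|,r)^{-\alpha}$. Whenever $\max(|z|,r)>0$,*

$$|F_p(z')-F_p(z)|\le\Lambda_r(z)|z'-z|+12|\lambda|r^{1-\alpha}.\tag{A.2}$$

*For $b\ne0$ and all $z$ and $r$,*

$$\int_{\mathbb T}\Lambda_r(z+be^{i\theta})\,d\theta\le\Gamma_0:=\|V\|_\infty+5|\lambda||b|^{-\alpha}\int_{\mathbb T}|\sin\theta|^{-\alpha}d\theta<\infty.\tag{A.3}$$

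*In particular, $F^{\rm av}$ is $\Gamma_0$-Lipschitz. Finally,*

$$\int_{\mathbb T}F_p(z+be^{i\theta})e^{-i\theta}d\theta=g(x,z)\,b,\tag{A.4}$$

*where $g$ is real and continuous, and depends on $b$ only through $|b|$.*

*Proof.* Put $H(z)=|z|^{-\alpha}z$ and $D=|z'-z|$, and let $z\ne0$. If $D\le|z|/2$, the mean value theorem gives $|H(z')-H(z)|\le2|z|^{-\alpha}D$. Otherwise,

$$|H(z)|+|H(z')|\le(2D)^{1-\alpha}+(3D)^{1-\alpha}\le5|z|^{-\alpha}D.$$

This proves (A.2) for $|z|\ge r$. If $|z|<r$, comparison with a point of modulus $r$ gives $|H(z')-H(z)|\le5r^{-\alpha}(D+2r)+2r^{1-\alpha}$, which proves the remaining case.

The number $|z+be^{i\theta}|$ is at least the distance from $be^{i\theta}$ to a line through $0$ and $z$. This distance is $|b||\sin(\theta-\theta_0)|$ for some $\theta_0$, and (A.3) follows. Integrating (A.2) with $r=0$ over the circle gives the Lipschitz bound.

For (A.4), a shift of $\theta$ shows that the integral equals $\frac b{|b|}\int_{\mathbb T}F_p(|z|+|b|e^{i\theta})e^{-i\theta}d\theta$. The last integral is real, by the substitution $\theta\to-\theta$. ∎

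### A.2. A weighted estimate for free waves

The first lemma says that a free wave cannot concentrate in the fast phase $\theta_j$. The bound involves only the mean of the weight in $\theta$, however large its supremum is.

**Lemma A.1.** *Let $W(t,x,\theta)\ge0$ on $\mathbb R\times\mathbb T^d\times\mathbb T$ be a finite sum of terms $c\,e^{i(\sigma t+m\cdot x+n\theta)}$, with $\sigma\in\mathbb R$, $m\in\mathbb Z^d$ and $n\in\mathbb Z$. Suppose that $\int_{\mathbb T}W\,d\theta\le\Gamma$ everywhere, and let $\kappa>0$. Then, for all large $j$ and at all sufficiently fine resolutions (depending on $j$),*

$$\int_{[t_0,t_0+\kappa)}\int W(t,x,\theta_j)\,|S(t)v|^2\,dx\,dt\le C_d\,\Gamma\kappa\,\|v\|^2$$

*for all $t_0$ and $v$. The constant $C_d$ depends only on $d$.*

*Proof.* Choose $D$ so that $|\sigma|,|m|,|n|\le D$ in every term. Write $W=\sum_{|n|\le D}W_n(t,x)e^{in\theta}$. Since $W\ge0$, we have $|W_n|\le\Gamma$. We abbreviate $K=K_j$ and assume $\tau\le\kappa$.

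**(Step 1) Reduction to resonant pairs.** Fix a Schwartz function $\psi\ge0$ with $\psi\ge1$ on $[0,1]$ and $\operatorname{supp}\hat\psi\subset[-1,1]$. Put $\psi_\kappa(t)=\psi((t-t_0)/\kappa)$. By Poisson summation in the discrete case, and directly in the continuous case,

$$\int\psi_\kappa\,dt=\kappa\|\psi\|_{L^1(\mathbb R)},\qquad \int\psi_\kappa e^{i\omega t}dt=0\quad\text{if }\operatorname{dist}(\omega,Z_\tau)>1/\kappa.$$

The integral to be estimated is at most $\sum_nI_n(v,v)$, where

$$I_n(v,v')=\iint\psi_\kappa W_ne^{in\theta_j}\,S(t)v\,\overline{S(t)v'}\,dx\,dt.$$

Let $L=D+1/\kappa$. Call a pair of frequencies $(k,k')$ *$n$-resonant* if, for some $m$ with $|m|\le D$,

$$k'\equiv k+m+nK,\qquad \operatorname{dist}\big(|k'|^2-|k|^2-n|K|^2,\ Z_\tau\big)\le L.\tag{A.5}$$

Then $I_n(e^{ik\cdot x},e^{ik'\cdot x})=0$ unless $(k,k')$ is $n$-resonant. In that case $(k',k)$ is $(-n)$-resonant.

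Let $R_n$ be the set of first entries of $n$-resonant pairs, and let $v_n$ be the Fourier projection of $v$ onto $R_n$. It follows that

$$|I_n(v,v)|=|I_n(v_n,v_{-n})|\le\|\psi\|_{L^1}\Gamma\kappa\,\|v_n\|\|v_{-n}\|.$$

Since $\sum_n\|v_n\|\|v_{-n}\|\le\sum_n\|v_n\|^2$, it suffices to show that each $k$ lies in at most $3^d(d+2)$ of the sets $R_n$ with $|n|\le D$.

**(Step 2) An algebraic observation.** Consider any pairs $(n_i,m_i)\in\mathbb Z\times\mathbb Z^d$, $1\le i\le d+3$, with distinct $n_i$. We claim that there are integers $c_i$ such that

$$\sum c_i=0,\quad\sum c_in_i=0,\quad\sum c_im_i=0,\qquad(\gamma,\zeta):=\Big(\sum c_in_i^2,\ \sum c_in_im_i\Big)\ne0.\tag{A.6}$$

Let $E\subset\mathbb Q^{d+3}$ be spanned by $(1)_i$, $(n_i)_i$ and the $d$ coordinate vectors of $(m_i)_i$. Then $\dim E\le d+2$. If the claim failed, $E$ would contain $(n_i^2)_i$ and the coordinate vectors of $(n_im_i)_i$. So $E$ would be invariant under componentwise multiplication by $(n_i)_i$, and would contain $(n_i^q)_i$ for every $q\ge0$. By the Vandermonde determinant these vectors span $\mathbb Q^{d+3}$, a contradiction.

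There are finitely many such configurations with $|n_i|,|m_i|\le D$. Fix integers $c_i$ for each of them, and set

$$Q_j=\gamma|K_j|^2+2\zeta\cdot K_j+\sum c_i|m_i|^2.$$

By (3.1), for large $j$ we have $|Q_j|>L\sum|c_i|$ in every configuration. For such a $j$, take $\tau$ so small that $\tau|Q_j|\le\pi$ in every configuration. Then

$$\operatorname{dist}(Q_j,Z_\tau)>L\sum|c_i|.\tag{A.7}$$

**(Step 3) Counting.** Take $M\ge D(1+|K|)$. In (A.5) we then have $k'=k^*+m+nK$, where $k^*=k-M\iota$ for some $\iota\in\{-1,0,1\}^d$. In the continuous case $k^*=k$.

Suppose that $k$ lies in more than $3^d(d+2)$ of the sets $R_n$. Then $d+3$ distinct values $n_i$ occur with the same $k^*$, with corresponding vectors $m_i$. By (A.5), each of the numbers

$$\omega_i=\Big[|k^*|^2-|k|^2+2k^*\cdot(m_i+n_iK)-n_i|K|^2\Big]+n_i^2|K|^2+2n_im_i\cdot K+|m_i|^2$$

lies within $L$ of $Z_\tau$. The bracket is an affine function of $(n_i,m_i)$, so (A.6) gives $\sum c_i\omega_i=Q_j$. As the $c_i$ are integers, $Q_j$ lies within $L\sum|c_i|$ of $Z_\tau$. This contradicts (A.7). ∎

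### A.3. Stability of dithered data

**Lemma A.2.** *Let $f\in L^2$, $b\in\mathbb C\setminus\{0\}$, $p\in\mathcal P$ and $T,\delta>0$. There are an integer $j_0$ and a neighborhood of $(f,b,p)$ in $L^2\times\mathbb C\times\mathcal P$ such that*

$$\big(f'+b'e^{iK_j\cdot x},\,p'\big)\ \text{ is }(T,\delta)\text{-stable}$$

*for every $(f',b',p')$ in that neighborhood and every $j\ge j_0$.*

*Proof.* We work with parameters $\eta,r,\kappa\in(0,1)$, to be chosen in Step 4. The letter $C$ denotes constants that depend only on $d,f,b,p,T$.

**(Step 1) The reference solution.** Let $\check a\in C([0,T];L^2)$ be the solution of (3.2). Put $a=P\check a$, where $P$ is the Fourier projection onto a large ball. Then $a$ is $C^1$ in $t$ and a trigonometric polynomial in $x$, and

$$e_0:=i\partial_ta+\Delta a+F^{\rm av}(a)=F^{\rm av}(P\check a)-PF^{\rm av}(\check a).$$

The trajectories of $\check a$ and $F^{\rm av}(\check a)$ are compact in $L^2$. We can therefore choose $P$ so that $\sup_t\|e_0\|\le\eta/4$ and $\|a(0)-f\|\le\eta/4$.

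With $g$ as in (A.4), define

$$b(t)=b\exp\Big(i\int_0^t\!\int_{\mathbb T^d}g(x,a(s,x))\,dx\,ds\Big),\qquad U_j^0=a+b(t)e^{i\theta_j}.$$

Since $g$ is real, $|b(t)|=|b|$. A direct computation gives

$$i\partial_tU_j^0+\Delta U_j^0+F_p(U_j^0)=e_0+R(t,x,\theta_j),$$

where

$$R(t,x,\theta)=F_p\big(a+b(t)e^{i\theta}\big)-F^{\rm av}(a)+i\dot b(t)e^{i\theta}.$$

The function $R$ is continuous. Its Fourier coefficient at $e^{i(m\cdot x+n\theta)}$ vanishes for $n=0$ by the definition of $F^{\rm av}$, and for $(m,n)=(0,1)$ by the definition of $b(t)$.

Take a Fejér mean of $R$ in $(x,\theta)$, and approximate its coefficients by trigonometric polynomials in $t$. This produces a finite sum

$$R'=\sum c_{\sigma mn}e^{i(\sigma t+m\cdot x+n\theta)},\qquad |R-R'|\le\eta/4,$$

in which $n\ne0$ and $(m,n)\ne(0,1)$. Set

$$U_j=U_j^0+\sum\frac{c_{\sigma mn}\,e^{i(\sigma t+m\cdot x+n\theta_j)}}{(n^2-n)|K_j|^2+2n\,m\cdot K_j+|m|^2+\sigma}.$$

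By (3.1), every denominator tends to infinity in modulus, so $U_j-U_j^0\to0$ uniformly. Moreover, $(i\partial_t+\Delta)(U_j-U_j^0)=-R'(t,x,\theta_j)$. Since $F_p$ is uniformly continuous in $z$, for large $j$ we obtain

$$\sup_t\|i\partial_tU_j+\Delta U_j+F_p(U_j)\|_{L^2}\le\tfrac34\eta,\qquad\|U_j(0)-f-be^{iK_j\cdot x}\|_{L^2}\le\tfrac12\eta.\tag{A.8}$$

For fixed $j$, the function $U_j$ is $C^1$ in $t$ and a trigonometric polynomial in $x$. Hence it equals its interpolant for large $M$, and

$$\frac{S(-\tau)U_j(t+\tau)-U_j(t)}{i\tau}\to-(i\partial_t+\Delta)U_j\qquad\text{uniformly as }\tau\to0.$$

The grid norms of a continuous function of $(t,x)$ converge to its $L^2$ norms, uniformly in $t$. Thus $U_j$ has defect at most $\eta$ for $p$ at all sufficiently fine resolutions.

**(Step 2) The weight.** Extend $a$ and $b(\cdot)$ to even $2T$-periodic functions of $t$. By the Weierstrass theorem there is a real trigonometric polynomial $W(t,x,\theta)$ with

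$$\Lambda_r\big(a+b(t)e^{i\theta}\big)+1\le W\le\Lambda_r\big(a+b(t)e^{i\theta}\big)+2.$$

By (A.3), $\int_{\mathbb T}W\,d\theta\le\Gamma:=\Gamma_0+2$. This bound is independent of $r$ and $\eta$. Since $\Lambda_r$ is uniformly continuous, for large $j$ we have

$$\Lambda_r(U_j)\le W^{(j)}:=W(t,x,\theta_j).\tag{A.9}$$

**(Step 3) The energy estimate.** Take $j$ large and the resolution fine enough for Steps 1 and 2 and Lemma A.1 to apply, with $\tau\le\kappa$. Let $u$ have defect at most $2\eta$ for $p$ on $[0,T']\subset[0,T]$, and suppose that $\|u(0)-U_j(0)\|<\eta$.

The difference $w=u-U_j$ satisfies

$$w(t)=S(t)w(0)+i\int_{[0,t)}S(t-s)G(s)\,ds,\qquad G=F_p(u)-F_p(U_j)+e,\quad\|e\|\le3\eta.$$

The a priori bound after Definition A.1 gives $\|w\|+\|G\|\le C$. Since $S$ is unitary,

$$\|w(t)\|^2\le\|w(0)\|^2+\int_{[0,t)}\Big(2\int|G||w|\,dx+\tau\|G\|^2\Big)ds.$$

By (A.2) and (A.9), it follows that

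$$\|w(t)\|^2\le2\int_{[0,t)}\int W^{(j)}|w|^2\,dx\,ds+C(\eta+r^{1-\alpha}+\tau).\tag{A.10}$$

Let $J_l=[l\kappa,(l+1)\kappa)$, and let $t_l$ be the first time in $J_l$. On $J_l$ the function $w$ is nearly a free wave:

$$\|w(t)-S(t-t_l)w(t_l)\|\le C\kappa.\tag{A.11}$$

Lemma A.1, applied to $v=S(-t_l)w(t_l)$, therefore gives

$$\int_{J_l\cap[0,T']}\int W^{(j)}|w|^2\,dx\,dt\le2C_d\Gamma\kappa\|w(t_l)\|^2+C\|W\|_\infty\kappa^3.$$

Substituting this into (A.10), we find

$$\|w(t_l)\|^2\le4C_d\Gamma\kappa\sum_{l'<l}\|w(t_{l'})\|^2+C\big(\eta+r^{1-\alpha}+\tau+\|W\|_\infty\kappa^2\big).$$

The discrete Gronwall inequality, together with (A.11) and $\|W\|_\infty\ge1$, yields

$$\sup_{t\le T'}\|w(t)\|^2\le Ce^{4C_d\Gamma T}\big(\eta+r^{1-\alpha}+\tau+\|W\|_\infty\kappa^2\big).\tag{A.12}$$

**(Step 4) Choice of the parameters.** The prefactor in (A.12) does not depend on $\eta$, $r$, $\kappa$, $j$ or the resolution. We make each of the four terms contribute at most $\delta^2/4$, in the following order.

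1. Choose $\eta$ and $r$. This fixes $a$, $R'$ and $W$.
2. Choose $\kappa$.
3. Choose $j_0$ so that (A.8), (A.9) and Lemma A.1 hold for all $j\ge j_0$.
4. For each such $j$, choose $\eta'\le\eta$ so that every resolution with $\tau,1/M\le\eta'$ is fine enough for Step 3 and makes the term $\tau$ small enough.

It remains to specify the neighborhood. If $\|f'-f\|+|b'-b|<\eta/2$, then (A.8) gives $\|U_j(0)-f'-b'e^{iK_j\cdot x}\|_{L^2}<\eta$. Next let $\|u(0)-U_j(0)\|<\eta$ and let $p'$ be close to $p$. By (A.1) and the a priori bound, if $u$ has defect at most $\eta'$ for $p'$, then it has defect at most $2\eta$ for $p$.

Neither closeness condition depends on $j$. Thus (A.12) verifies Definition A.2 with $U=U_j$. ∎

### A.4. Proofs of Theorems 3.1 and 3.2 and Corollary 3.1

Let $\mathcal P_n\subset\mathcal P$ be defined by

$$\tfrac1{n+1}\le\alpha\le\tfrac n{n+1},\qquad|\lambda|\le n,\qquad\|V\|_\infty+\operatorname{Lip}(V)\le n.$$

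These sets are compact by the Arzelà–Ascoli theorem, and they increase to $\mathcal P$. Let $O_n$ be the interior in $L^2$ of the set

$$\{u_0:\ (u_0,p)\text{ is }(n,1/n)\text{-stable for every }p\in\mathcal P_n\}.$$

The sets $O_n$ decrease, and we define $\mathcal A=\bigcap_nO_n$.

Let $\mathcal C\subset L^2$ and $B\subset\mathbb C\setminus\{0\}$ be compact. Finitely many of the neighborhoods from Lemma A.2, taken open, cover $\mathcal C\times B\times\mathcal P_n$. Hence there are $j_0$ and $\rho>0$ such that

$$f+be^{iK_j\cdot x}+v\in O_n\qquad\text{whenever }f\in\mathcal C,\ b\in B,\ \|v\|<\rho,\ j\ge j_0.\tag{A.13}$$

*Proof of Theorem 3.1.* The set $O_n\cap X$ is open in $X$. It is dense by (A.13), because $\|be^{iK_j\cdot x}\|_X=|b|$ can be arbitrarily small. By Baire's theorem, $\mathcal A\cap X$ is a dense $G_\delta$ subset of $X$.

Now fix $u_0\in\mathcal A$, $p\in\mathcal P$ and $T>0$. The pair $(u_0,p)$ is $(T,\delta)$-stable for every $\delta>0$.

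(1) Two solutions with datum $u_0$ both lie within $\delta$ of the same function $U$, for every $\delta>0$. They therefore coincide.

For existence, replace $|z|^{-\alpha}$ by $\max(|z|,r)^{-\alpha}$ in $F_p$. The new nonlinearity is globally Lipschitz, so it has a solution $u_r\in C([0,T];L^2)$ with datum $u_0$. This function has defect at most $|\lambda|r^{1-\alpha}$ for $p$. By stability, $(u_r)$ is Cauchy in $C([0,T];L^2)$ as $r\to0$. The limit is a solution, since $F_p$ is uniformly continuous on $L^2$ by (A.2).

(2) By conservation of mass and (A.1), the defect of $u_n$ for $p$ tends to zero. Stability gives $\limsup_n\sup_t\|u_n-u\|\le2\delta$ for every $\delta>0$.

(3) With $\omega=V+\lambda|z|^{-\alpha}$, write $e^{i\tau\omega}z=z+i\tau(F_p(z)+e)$. Treating $|z|\le\sqrt\tau$ and $|z|>\sqrt\tau$ separately, we get for $\tau\le1$

$$|e|\le|z|\min(2|\omega|,\tau\omega^2)\le C\big(\tau^{(1-\alpha)/2}+\tau^{1-\alpha}|z|\big).$$

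The scheme conserves the grid norm, which is at most $\sup|u_0|$. Its defect therefore tends to zero with $\tau$, uniformly in $M$.

Given $\delta$, take $U$ and $\eta$ from Definition A.2. Since $u_0$ is Riemann integrable, the grid norm of $u_0-U(0)$ tends to its $L^2$ norm, which is less than $\eta$. At all sufficiently fine resolutions we thus have $\|u^q-U(q\tau)\|\le\delta$ on the grid. The same bound holds in $L^2$, because $U$ equals its interpolant for large $M$. As $\|u-U\|\le\delta$ too, the error of the scheme is at most $2\delta$. ∎

*Proof of Theorem 3.2.* Write $\mathcal S$ as an increasing union of compact sets $\mathcal S_n$. We choose $h_n$, $k_n$ and $\rho_n$ inductively. First take $h_n>0$ with

$$nh_n\le2^{-n}\min(\delta,\rho_1,\dots,\rho_{n-1}).$$

Then apply (A.13) to

$$\mathcal C=\mathcal S_n+\Big\{\sum_{l<n}c_le^{ik_l\cdot x}:|c_l|\le n\Big\},\qquad B=\{b:\ h_n/n\le|b|\le nh_n\}.$$

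Let $\rho_n=\rho$, and let $k_n$ be a frequency $K_j$ with $j\ge j_0$ that has not been used before.

Let $f$ and $(\zeta_n)$ be as in the theorem. For all large $n$,

$$f+\sum_{l<n}\zeta_lh_le^{ik_l\cdot x}\in\mathcal C,\qquad\zeta_nh_n\in B,\qquad\sum_{l>n}|\zeta_l|h_l<\rho_n.$$

By (A.13), the full sum lies in $O_n$ for all large $n$. Since the sets $O_n$ decrease, it lies in $\mathcal A$. ∎

*Proof of Corollary 3.1.* By Theorem 3.1(2), $\mathcal G$ is continuous on $\mathcal K$. A continuous map from a closed subset of a metric space into a normed space has a continuous extension to the whole space [9]. We may therefore regard $\mathcal G|_{\mathcal K}$ as the restriction of a continuous map $\widetilde{\mathcal G}:L^2\times\mathbb R\to L^2$.

The projections $P_N=\varPi_N^{-1}\varPi_N$ converge to the identity uniformly on compact sets. Hence $P_N\widetilde{\mathcal G}(P_Nu_0,\epsilon)\to\mathcal G(u_0,\epsilon)$ uniformly on $\mathcal K$. Fix $N$ for which the error is below $\delta/2$.

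The map $(c,\epsilon)\mapsto\varPi_N\widetilde{\mathcal G}(\varPi_N^{-1}c,\epsilon)$ is continuous between finite-dimensional spaces. Networks with a continuous non-polynomial activation approximate every such map uniformly on compact sets [15]. Choosing $\mathcal M$ within $\delta/2$ of this map on $\{(\varPi_Nu_0,\epsilon):(u_0,\epsilon)\in\mathcal K\}$ completes the proof. ∎
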